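\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bt}{\bm\theta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\begin{document}

\title{Common Divisors of the Quantization Levels Govern the Error Floor of Federated Learning with Quantized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), clients often upload stochastically rounded models, each with its own range and number of bits. The convergence theorem of Han et al.\ (2024) charges the worst-case rounding variance in every round. Once a missing factor is restored, this charge diverges as the learning rate $\eta$ tends to zero. Under the same assumptions, this paper proves a stronger non-convex bound that amortizes the variance over the rounds. We also prove lower bounds for the actual quantizer. With $Z$ parameters, smoothness $L$, range $R$, gradient entries at most $H\le LR$, and fixed levels $q_1,\dots,q_U$, the worst-case squared gradient norm in the long run is, as $\eta\to0$, within absolute constants of $Z\min\{H^2,LRH/(2^{\gcd(q_1,\dots,q_U)}-1)\}$. Mixing $q$-bit and $(q+1)$-bit clients is then as bad as using one bit, and deleting one knob of the finer quantizer removes the loss. For balanced schedules we determine the whole dependence on $\eta$, up to one logarithm, by a chain of greatest common divisors.
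\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain with the clients \cite{mcmahan}. Over wireless links, uploading local models costs latency and energy, so the models are quantized. Channels and dataset sizes differ, and it is natural to let the number of bits vary across clients and rounds.

Han et al.\ \cite{han} built such a doubly adaptive design on a convergence bound, their Theorem~2. The bound treats rounding as fresh noise of maximal variance in every round. Actual rounding has more structure. A parameter that sits on a knob (a grid point) of every client is rounded exactly, and repeated rounding and averaging drive parameters towards such points. This paper quantifies the effect from above and from below.

\subsection{Related Works}
One line of work describes the quantizer only by its mean and variance. For strongly convex losses, \cite{khaled} obtained an error with a $1/\eta$ term, and \cite{zheng} recovered the unquantized rate with a number of bits that grows logarithmically in time. The non-convex bound in \cite{han} is of the same type. Recently, \cite{eco} derived a $1/\eta$ lower bound for single-machine training, with rounding modeled as independent noise. Quantizing updates \cite{zheng,fedpaq} or feeding the error back \cite{eco} avoids this term but changes the protocol.

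A second line uses the grid. If an iterate lies on a fixed grid, the next rounding has variance at most the spacing times the step. This gives error floors independent of $\eta$ for convex stochastic gradient descent (SGD) \cite{li}, with a lower bound on a scalar quadratic in \cite{swalp}; see \cite{scaling} for recent scaling laws. The closest federated result \cite{fp8} gives such a floor for convex losses and a common 8-bit format, with a server that rounds the aggregate again. In \cite{han}, by contrast, the aggregate need not lie on any grid, the grids move with the local models, and the clients use different levels.

The absorption that we exploit is known in consensus, where dithered averaging on a common grid ends at a grid point \cite{aysal}. In its simplest form our potential is the heterozygosity of the Wright--Fisher chain \cite{ewens}, and our lower bounds use a discrete form of Tanaka's formula \cite{revuz}. Nested grids have served other purposes in \cite{abdi,bayesianbits}.

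We know of no earlier bound that amortizes the rounding variance for the protocol of \cite{han}, and of no upper or lower bound that depends on how the grids of different clients align.

\subsection{Contributions}
We keep the protocol of \cite{han} unchanged and obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} strengthens Theorem~2 of \cite{han} under the same assumptions, for arbitrary adaptive schedules. It contains the variance bound as a special case. For fixed levels and bounded ranges, its quantization term stays bounded as $\eta\to0$.
\item Theorem~\ref{thm:all} shows that, for balanced schedules and entrywise bounded gradients, this term is tight up to one logarithm at every admissible learning rate.
\item Theorem~\ref{thm:limit} gives the small-$\eta$ floor up to absolute constants, for all fixed weights and levels. A second part proves tightness under the Euclidean gradient bound used in \cite{han}.
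\end{itemize}

Section II specifies the protocol and Section III proves the upper bound. Section IV defines the worst-case floor, Section V determines it, and Section VI concludes.

\section{Federated Learning with Model Quantization}
\subsection{Federated Learning Process}
There are $U$ clients with dataset sizes $D_i>0$ and losses $F_i:\mathbb R^Z\to\mathbb R$. The objective is $F=\sum_iw_iF_i$ with $w_i=D_i/\sum_jD_j$. The initial model $\bt^0$ is fixed, and $\cF^{n-1}$ denotes the history before round $n$.

\subsubsection{Decision}
Using the history and possibly fresh randomness, the server picks a nonempty set $\mathcal U^n$ and a quantizer for each member. The aggregation weight is $w_i^n=D_i/\sum_{j\in\mathcal U^n}D_j$ for $i\in\mathcal U^n$, and zero otherwise.

\subsubsection{Broadcasting and Local Updating}
Each participant receives $\bt_i^{n,0}=\bt^{n-1}$ and computes
\[
\bt_i^{n,m+1}=\bt_i^{n,m}-\eta\nabla F_i(\bt_i^{n,m},\xi_i^{n,m}),\qquad m=0,\dots,\tau-1.
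\]
We write $\gamma=\eta\tau$, and $\cG^n$ for the history at the end of these updates.

\subsubsection{Uploading and Global Aggregation}
The participants quantize independently given $\cG^n$, and the server sets $\bt^n=\sum_iw_i^nQ_{s_i^n}(\bt_i^{n,\tau})$.

\subsection{Quantization Method}
The quantizer $Q_s$ has an integer \emph{resolution} $s\ge1$. Its knobs for an input $\bt$ are the multiples of $\delta=\|\bt\|_\infty/s$. Each entry is rounded without bias to one of the two adjacent knobs, and $Q_s(\bm0)=\bm0$. Entries of largest modulus are unchanged, so $\|Q_s(\bt)\|_\infty=\|\bt\|_\infty$. The level-$q$ quantizer of \cite{han} has $s=2^q-1$.

\begin{lemma}\label{lem:round}
Let $Y$ be the unbiased rounding of $y$ to $\delta\mathbb Z$. For every knob $b$,
\[
\E|Y-b|=|y-b|,\qquad \Var Y\le\min\{\delta^2/4,\ \delta|y-b|\}.
\]
\end{lemma}
\begin{IEEEproof}
The values of $Y$ lie weakly on the same side of $b$ as $y$. The variance is the product of the distances from $y$ to the two adjacent knobs.
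\end{IEEEproof}

\section{Convergence Analysis}
\subsection{Assumptions and Definitions}
We use the three assumptions of \cite{han}, with the independence used in its proofs made explicit.

\begin{assumption}\label{as:grad}
At the iterates of round $n$, including $\bt^{n-1}$, we have $\|\nabla F_i\|\le G_i^n$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
Given everything before a local update, the stochastic gradients are independent across clients and unbiased, with variances at most $(\sigma_i^n)^2$.
\end{assumption}

\begin{definition}
The virtual model is $\bm\psi^{n,m}=\sum_iw_i^n\bt_i^{n,m}$. The scheduling error, its bias, the gradient noise and the drift are
\begin{align*}
\bm\Delta^n&=\sum_i(w_i^n-w_i)\nabla F_i(\bt^{n-1}),\qquad
\bm b^n=\E[\bm\Delta^n\mid\cF^{n-1}],\\
\bm\Xi^n&=\sum_i\sum_{m<\tau}w_i^n\big(\nabla F_i(\bt_i^{n,m},\xi_i^{n,m})-\nabla F_i(\bt_i^{n,m})\big),\\
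\Lambda^n&=\max_{m<\tau}\E\sum_iw_i^n\|\bt_i^{n,m}-\bt^{n-1}\|^2 .
\end{align*}
The error present without quantization is
\[
\Gamma^n=2\E\|\bm b^n\|^2+4\gamma L\,\E\|\bm\Delta^n-\bm b^n\|^2+\frac{4\eta L}{\tau}\E\|\bm\Xi^n\|^2+2L^2\Lambda^n .
\]
\end{definition}

\begin{definition}
Let $\rho_i^n=\|\bt_i^{n,\tau}\|_\infty$, and let $R^n$ be the largest of $\|\bt^{n-1}\|_\infty$ and the participants' $\rho_i^n$. The movement in round $n$ is $\epsilon^n=\sum_iw_i^n\|\bt_i^{n,\tau}-\bt^{n-1}\|_\infty$. For an integer $g\ge1$, put
\[
v^n(g)=\sum_{i\in\mathcal U^n:\ g\nmid s_i^n}\Big(\frac{w_i^n\rho_i^n}{2s_i^n}\Big)^2,\qquad
V^n(g)=\frac{R^n}{g}\Big(8\epsilon^n+\sqrt{v^n(g)}\Big)+v^n(g).
\]
The potential of a fixed vector $\bt$ is $P_g(\bt)=\frac1Z\E\|Q_g(\bt)-\bt\|^2$. We also allow $g=\infty$, which divides no integer and has $1/g=0$ and $P_g=0$.
\end{definition}

The number $g$ is a reference resolution for the analysis. The protocol does not use it.

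\subsection{Results}
The local updates are handled by a standard descent argument, as in \cite{scaffold}.

\begin{lemma}\label{lem:descent}
If $\gamma L\le3/4$, then
\begin{equation}\label{eq:descent}
\E\|\nabla F(\bt^{n-1})\|^2\le\frac2\gamma\E[F(\bt^{n-1})-F(\bm\psi^{n,\tau})]+\Gamma^n .
\end{equation}
Moreover,
\begin{gather*}
\E\|\bm\Xi^n\|^2\le\tau\E\sum_i(w_i^n\sigma_i^n)^2,\qquad
\E\epsilon^n\le\gamma\E\sum_iw_i^n\big(G_i^n+\sigma_i^n/\sqrt\tau\big),\\
\Lambda^n\le2\eta^2\E\sum_iw_i^n\big((\tau-1)^2(G_i^n)^2+(\tau-1)(\sigma_i^n)^2\big).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

The new ingredient concerns one round of quantization. It needs no assumption on the losses.

\begin{theorem}\label{thm:one}
For every $g\in\{1,2,\dots,\infty\}$,
\[
\E\Big[\frac1Z\|\bt^n-\bm\psi^{n,\tau}\|^2+P_g(\bt^n)\ \Big|\ \cG^n\Big]\le P_g(\bt^{n-1})+V^n(g).
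\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

Thus the variance created by clients whose resolution is a multiple of $g$ is paid for by a decrease of the potential. Summing over the rounds gives the main bound.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:grad}--\ref{as:noise} hold and $\gamma L\le3/4$. For any $\cG^n$-measurable $g^n\in\{1,2,\dots,\infty\}$, with $g^0=\infty$,
\begin{align}
\frac1N\sum_{n=1}^N\E\|\nabla F(\bt^{n-1})\|^2
&\le\frac{2\E[F(\bt^0)-F(\bt^N)]}{\gamma N}+\frac1N\sum_{n=1}^N\Gamma^n\notag\\
&\quad+\frac{ZL}{\gamma N}\sum_{n=1}^N\E\Big[V^n(g^n)+\mathbf 1\{g^n\ne g^{n-1}\}\Big(\frac{R^n}{2g^n}\Big)^2\Big].\label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}
We have $\E[\bt^n\mid\cG^n]=\bm\psi^{n,\tau}$. Smoothness and Theorem~\ref{thm:one} therefore give
\[
\E[F(\bt^n)-F(\bm\psi^{n,\tau})]\le\frac{ZL}2\E\big[P_{g^n}(\bt^{n-1})-P_{g^n}(\bt^n)+V^n(g^n)\big].
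\]
Insert this in \eqref{eq:descent} and sum over $n$. Since $P_{g^0}=0$ and $P_{g^N}\ge0$, the potentials sum to at most $\sum_n[P_{g^n}(\bt^{n-1})-P_{g^{n-1}}(\bt^{n-1})]$. A summand is zero if $g^n=g^{n-1}$. Otherwise it is at most $(R^n/(2g^n))^2$ by Lemma~\ref{lem:round}.
\end{IEEEproof}

Before comparing with \cite[Theorem 2]{han}, we note that its quantization term needs the coefficient $L/\eta$ in place of the printed $L/2$. To see that the printed version fails, take $N=\tau=1$, $Z=2$, full participation, level $1$, exact gradients, $F_i(\bt)=\frac L2(\theta_2-\frac12)^2$ and $\bt^0=(1,\frac12)$. Its right side is $-\frac L{4\eta}\sum_iw_i^2+O(1)$, which is negative for small $\eta$. After the correction and division by $N\tau$, the quantization term is
\begin{equation}\label{eq:old}
\frac{ZL}{\gamma N}\sum_n\E\sum_iw_i^n\Big(\frac{\rho_i^n}{2s_i^n}\Big)^2 .
\end{equation}
That theorem assumes $2\gamma^2L^2<1$, which implies our condition. Its left side averages over the virtual models. Bound \eqref{eq:main} covers these up to a constant, because $\E\|\nabla F(\bm\psi^{n,m})\|^2\le2\E\|\nabla F(\bt^{n-1})\|^2+2L^2\Lambda^n$ for $m<\tau$.

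The choice $g^n=\infty$ gives \eqref{eq:old} with $w_i^n$ replaced by $(w_i^n)^2$. We call this the variance bound. Now suppose that $g$ divides every resolution, and that $R^n\le R$, $G_i^n\le G$ and $\sigma_i^n\le\sigma$. The choice $g^n=g$ replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{8ZLR}{g}\Big(G+\frac{\sigma}{\sqrt\tau}\Big)+\frac{ZLR^2}{4g^2\gamma N}.
\end{equation}
For the usual step $\gamma\propto N^{-1/2}$, expression \eqref{eq:old} grows like $\sqrt N$ when the ranges stay away from zero, while \eqref{eq:new} is bounded.

The scheduling part of $\Gamma^n$ vanishes under full participation, unlike the one in \cite{han}. That gain is routine, and \cite{wangji} treats participation in more depth.

\section{Problem Formulation}
We next ask how large the error can really be. The quantizer acts entrywise, so we describe the problem class entrywise.

\begin{assumption}\label{as:entry}
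We have $\|\nabla F_i\|_\infty\le H$ everywhere. Almost surely, $R^n\le R$, and every participant satisfies $\frac1\tau\sum_{m<\tau}\|\nabla F_i(\bt_i^{n,m},\xi_i^{n,m})\|_\infty\le H$.
\end{assumption}

This implies Assumption~\ref{as:grad}. The summands of $\bm\Xi^n$ are orthogonal and $\|\cdot\|^2\le Z\|\cdot\|_\infty^2$, so it also gives
\begin{equation}\label{eq:entry}
\epsilon^n\le\gamma H,\qquad \E\|\bm\Xi^n\|^2\le Z\tau^2H^2\E\sum_i(w_i^n)^2,\qquad \Lambda^n\le Z\gamma^2H^2\mathbf 1\{\tau>1\}.
\end{equation}

\begin{definition}
Fix $Z,L,H,R,\eta,\tau$, the dataset sizes and the server's decision rule. The \emph{error floor} is
\[
\cE=\sup\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E\|\nabla F(\bt^{n-1})\|^2 .
\]
The supremum runs over initial models, losses with $\inf F>-\infty$, and gradient oracles that satisfy Assumptions \ref{as:smooth}--\ref{as:entry}. An oracle may depend on the index of the local update.
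\end{definition}

Trivially $\cE\le ZH^2$. To describe all learning rates by one formula, we require that no weight and no resolution in use is negligible.

\begin{definition}
A schedule is \emph{$(C,\kappa)$-balanced} on resolutions $S_1<\dots<S_k$ if the following holds after every history. Exactly $C$ clients participate, with weights in $[1/(\kappa C),\kappa/C]$ and resolutions from this list. For each $j$, the expected number of participants using $S_j$ is at least $C/\kappa$.
\end{definition}

Note that $k\le\kappa$. Participants and their levels may change adaptively. Every fixed assignment with full participation is balanced for some $\kappa$.

\section{Problem Solution}
Throughout this section $Z\ge2$, $0<H\le LR$ and $\gamma L\le3/4$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and a subscript $\kappa$ allows dependence on $\kappa$ only. In the proofs of lower bounds we may take $R=1$. Indeed, dividing models by $R$ and losses by $R^2$ preserves $L$ and $\eta$, and divides $H$ by $R$.

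\subsection{Reduction to an Integral}
A process that fluctuates inside a window can be kept there only by a drift. The next lemma makes this precise.

\begin{lemma}\label{lem:escape}
Let $W=[x^\star-r,x^\star+r]$ and $W^+=[x^\star-2r,x^\star+2r]$, and let $M>0$ be $1$-Lipschitz. Let $x_n\in[-1,1]$ be adapted, with $\bar x_n=\E[x_n\mid\cF^{n-1}]$. Suppose that on events $A_n\in\cF^{n-1}$ we have $\bar x_n\in W$ and $\E[|x_n-\bar x_n|\mid\cF^{n-1}]\ge M(\bar x_n)$. Then
\[
\sum_{n=1}^N\Pr(A_n)\le\frac{25}4\Big(\int_{W^+}M^{-2}+\frac4r\Big)\Big(2+\sum_{n=1}^N\E|\bar x_n-x_{n-1}|\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $K_n(y)=\E[|x_n-y|\mid\cF^{n-1}]-|\bar x_n-y|$, which is nonnegative by Jensen's inequality. Telescoping gives, for every $y$,
\begin{equation}\label{eq:local}
\sum_n\E K_n(y)\le2+\sum_n\E|\bar x_n-x_{n-1}|.
\end{equation}
Put $M_r=\min\{M,r\}$ and $\mu=M_r(\bar x_n)$. On $A_n$, every $y$ with $|y-\bar x_n|\le\mu/4$ lies in $W^+$. It also satisfies $K_n(y)\ge\mu-2|y-\bar x_n|\ge\mu/2$ and $M_r(y)\le5\mu/4$. Hence $\int_{W^+}K_nM_r^{-2}\ge4/25$ on $A_n$. Now integrate \eqref{eq:local} over $W^+$ against $M_r^{-2}\le M^{-2}+r^{-2}$.
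\end{IEEEproof}

\begin{lemma}\label{lem:instance}
Let $R=1$ and $\epsilon=\gamma H/2$. For real $x$, let $X(x)=\sum_iw_i^nY_i$, where $Y_i$ is the unbiased rounding of $x\pm\epsilon$ to $(s_i^n)^{-1}\mathbb Z$, with independent fair signs. Suppose that $M$ is positive, $1$-periodic and $1$-Lipschitz, and that after every history
\begin{equation}\label{eq:adm}
\E[|X(x)-x|\mid\cF^{n-1}]\ge M(x)\qquad\text{for }x\in[3/16,7/16].
\end{equation}
Then $\cE\gtrsim Z\min\{H^2,L/(\gamma I)\}$, where $I=\int_0^1M^{-2}$.
\end{lemma}
\begin{IEEEproof}
Let $r=\min\{H/(16L),(\gamma LI)^{-1/2}\}\le1/16$. Averaging over $x^\star\in[1/4,3/8]$ gives a center with $\int_{W^+}M^{-2}\le32rI$. For this center,
\begin{equation}\label{eq:window}
\int_{W^+}M^{-2}+\frac4r\le\frac{35}{\gamma Lr}.
\end{equation}
Define the convex function $f$ by $f(x^\star)=0$ and $f'(x)=\frac L2\max\{-r,\min\{x-x^\star,r\}\}$. Take $F_i(\bt)=\sum_{z\ge2}f(\theta_z)$ and $\bt^0=(1,x^\star,\dots,x^\star)$. The oracle is exact except in the last local update. There it adds an independent $\pm\tau H/2$ to each gradient entry $z\ge2$ whose model entry lies in $W$.

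An exact step moves an entry towards $x^\star$ without crossing it. A perturbed entry has modulus at most $7/16+3/8<1$. Thus the first entry always equals $1$, every range equals $1$, and Assumptions \ref{as:smooth}--\ref{as:entry} hold.

Fix $z\ge2$ and apply Lemma~\ref{lem:escape} to $x_n=\theta_z^n$ and $A_n=\{x_{n-1}\in W\}$. Here $\bar x_n$ is the result of $\tau$ exact steps, so $|\bar x_n-x_{n-1}|\le\gamma|f'(x_{n-1})|$. On $A_n$ we have $\bar x_n\in W$, and $x_n$ has the law of $X(\bar x_n)$. Off $A_n$ we have $|f'(x_{n-1})|=Lr/2$. Put $B_z=\frac1N\sum_n\E|\partial_zF(\bt^{n-1})|$. Adding the probabilities of $A_n$ and its complement, and using \eqref{eq:window}, gives
\begin{equation}\label{eq:B}
1\le\frac{221}{Lr}\Big(B_z+\frac2{\gamma N}\Big).
\end{equation}
The average squared gradient norm is at least $\sum_{z\ge2}B_z^2$. Hence $\cE\ge(Z-1)(Lr/221)^2$.
\end{IEEEproof}

\subsection{Error Floor at a General Learning Rate}
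Put $g_j=\gcd(S_1,\dots,S_j)$ and $S_{k+1}=\infty$. Define
\begin{gather*}
T_0=\frac{LR^2}{\gamma CS_1^2},\qquad
T_j=\frac{LR}{g_j}\Big(H+\frac{R}{\gamma\sqrt C\,S_{j+1}}\Big)\quad(1\le j\le k),\\
\Phi(\ell)=\frac{\gamma LH^2}{C}+\min\Big\{\frac{T_0}\ell,\dots,\frac{T_{k-1}}\ell,\ T_k\Big\}.
\end{gather*}

\begin{theorem}\label{thm:all}
Every $(C,\kappa)$-balanced schedule satisfies
\[
\cE\gtrsim_\kappa Z\min\{H^2,\Phi(\ell)\},\qquad \ell=1+\ln(CS_1).
\]
Suppose in addition that either all clients participate, or the dataset sizes are equal and each $\mathcal U^n$ is a fresh uniform sample. If $\tau=1$ or $\gamma L\le1/C$, then
\[
\cE\lesssim_\kappa Z\min\{H^2,\Phi(1)\}.
\]
\end{theorem}
\begin{IEEEproof}
The lower bound is proved in Appendix~\ref{app:all}. For the upper bound, we have $\bm b^n=\bm0$, $\E\|\bm\Delta^n\|^2\le ZH^2/C$ and $\sum_i(w_i^n)^2\le\kappa/C$. By \eqref{eq:entry}, $\Gamma^n\lesssim_\kappa Z\gamma LH^2/C$.

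Apply Theorem~\ref{thm:main} with a constant $g^n$ and let $N\to\infty$. For $g^n=\infty$ we have $LV^n/\gamma\le\kappa T_0/4$. For $g^n=g_j$, only resolutions at least $S_{j+1}$ enter $v^n$. Hence $\sqrt{v^n}$ is at most both $R/g_j$ and $\sqrt{\kappa/C}\,R/(2S_{j+1})$, which gives $LV^n/\gamma\le8\sqrt\kappa\,T_j$.
\end{IEEEproof}

The two bounds differ by at most the factor $\ell$, apart from constants. The term $T_0$ is the variance bound. The term $T_j$ describes a model held near the knobs common to the $j$ coarsest resolutions, and dislodged by the gradients and by the remaining clients.

\subsection{Error Floor at a Small Learning Rate}
As $\eta\to0$, neither balance nor the logarithm is needed.

\begin{theorem}\label{thm:limit}
Let all clients participate with fixed resolutions $s_1,\dots,s_U$, and let $g=\gcd(s_1,\dots,s_U)$.
\begin{enumerate}
\item[(a)] For all weights and all $\tau$, the lower and upper limits of $\cE$ as $\eta\to0$ are within absolute constant factors of $Z\min\{H^2,LRH/g\}$.
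\item[(b)] Let $\tau=1$, $\max_iw_i\le2/3$ and $0<G\le LR$. Replace Assumption~\ref{as:entry} by the requirements that gradients are exact, $\|\nabla F_i\|\le G$ and $R^n\le R$. Then both limits are within absolute constant factors of $\min\{G^2,ZLRG/g\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use $g^n=g$ in Theorem~\ref{thm:main}. Then $v^n=0$, and $\Gamma^n\to0$ uniformly as $\eta\to0$. Also $\epsilon^n\le\gamma H$ in (a) and $\epsilon^n\le\gamma G$ in (b). With the trivial bounds $ZH^2$ and $G^2$, this proves the upper bounds. The lower bounds are proved in Appendix~\ref{app:limit}.
\end{IEEEproof}

Part (b) shows that the factor $Z$ in \eqref{eq:new} cannot be reduced to the $\sqrt Z$ familiar from fixed grids \cite{li}. The reason is that a change in the largest entry moves the knobs of all entries. Three consequences for design follow.

\emph{\textbf{Remark 1 (more bits can hurt):}} For $s_i=2^{q_i}-1$ we have $g=2^{\gcd(q_1,\dots,q_U)}-1$. Moving some, but not all, clients from a common level $q$ to level $q+1$ changes $g$ from $2^q-1$ to $1$. When $H$ is of order $LR$, the small-$\eta$ floor rises by a factor of order $2^q$. Giving these clients resolution $2^{q+1}-2$ restores $g=2^q-1$. In general, one can round every resolution down to a multiple of the smallest one. This uses no extra bits, at most doubles each spacing, and makes $g$ equal to the smallest resolution.

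\emph{\textbf{Remark 2 (how fast levels must rise):}} Let Assumption~\ref{as:entry} hold, $\inf F>-\infty$ and $\gamma L=N^{-1/2}$. Let all clients participate with a common nondecreasing level $q^n$. With $g^n=2^{q^n}-1$, the indicator terms in \eqref{eq:main} sum to at most $R^2/3$. The bound becomes
\[
O(N^{-1/2})+\frac{8ZLRH}N\sum_{n=1}^N\frac1{2^{q^n}-1}.
\]
Thus any $q^n\to\infty$ gives convergence, however slowly it grows, while the variance bound needs logarithmic growth. In contrast, a balanced mixture of levels $q$ and $q+1$ has $T_1\ge T_0/3$ and $T_2\ge H^2$. Its floor can vanish as $\eta\to0$ only if $\eta q4^q\to\infty$.

\emph{\textbf{Remark 3 (the best learning rate):}} For $j\ge1$ we have $T_j\ge LRH/S_1$. For $\tau=1$, minimizing both bounds of Theorem~\ref{thm:all} over $\eta\le3/(4L)$ therefore gives
\[
Z\min\Big\{H^2,\ \frac{LRH}{CS_1}+\frac{L^2R^2}{CS_1^2}\Big\}
\]
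up to $\ell$ and constants depending on $\kappa$. The variance bound already attains this value, so at the best step our contribution is the lower bound. The new upper bound matters for smaller steps, with $\gamma H$ below the order of $R/(CS_1)$.

\section{Conclusion}
We have replaced the per-round variance charge in the convergence theorem of \cite{han} by an amortized one, and have proved lower bounds for the actual quantizer. At small learning rates the floor is set by the knobs that all clients share. Level allocation should therefore account for the alignment of the grids as well as their spacing.

Some gaps remain. Theorem~\ref{thm:all} leaves a logarithm and a dependence on $\kappa$. For $\tau>1$, our hard instance places all its noise in the last local update. Tightness under a Euclidean gradient bound is shown only in the setting of Theorem~\ref{thm:limit}(b). The results concern the worst case, and we report no experiments.

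\appendices

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
Given the history and the decision, the gradient noises are orthogonal martingale differences. This gives the bound on $\bm\Xi^n$. It also shows that $\bt_i^{n,m}-\bt^{n-1}$ has conditional root mean square at most $\eta(mG_i^n+\sqrt m\,\sigma_i^n)$, which gives the bounds on $\epsilon^n$ and $\Lambda^n$.

Drop the index $n$, write $\bt=\bt^{n-1}$, and set
\[
\bm e=\frac1\tau\sum_{m<\tau}\sum_iw_i^n\big(\nabla F_i(\bt_i^{n,m})-\nabla F_i(\bt)\big),\qquad \bm u=\nabla F(\bt)+\bm b+\bm e .
\]
Then $\E\|\bm e\|^2\le L^2\Lambda$ and $\bm\psi^{n,\tau}-\bt=-\gamma\bm u-\gamma(\bm\Delta-\bm b)-\eta\bm\Xi$. The last two vectors are centered given $\cF^{n-1}$ and orthogonal in expectation. Smoothness and $\|\bm x+\bm y\|^2\le\frac43\|\bm x\|^2+4\|\bm y\|^2$ give
\begin{align*}
\E[F(\bm\psi^{n,\tau})-F(\bt)]\le{}&-\gamma\E\langle\nabla F(\bt),\bm u\rangle+\tfrac23L\gamma^2\E\|\bm u\|^2\\
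&+2L\gamma^2\E\|\bm\Delta-\bm b\|^2+2L\eta^2\E\|\bm\Xi\|^2 .
\end{align*}
Substitute $-2\langle\nabla F,\bm u\rangle=\|\bm b+\bm e\|^2-\|\nabla F\|^2-\|\bm u\|^2$. The coefficient of $\E\|\bm u\|^2$ is nonpositive since $\gamma L\le3/4$. Using $\|\bm b+\bm e\|^2\le2\|\bm b\|^2+2\|\bm e\|^2$ and multiplying by $2/\gamma$ yields \eqref{eq:descent}.

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
All expectations are conditional on $\cG^n$. The case $g=\infty$ follows from independence and Lemma~\ref{lem:round}, so let $g$ be finite. Write $p_i=w_i^n$, $s_i=s_i^n$, $\rho_i=\rho_i^n$, $v=v^n(g)$ and $\delta=R^n/g$. Put $\epsilon_i=\|\bt_i^{n,\tau}-\bt^{n-1}\|_\infty$ and $\epsilon=\sum_ip_i\epsilon_i$.

\emph{Ranges.} Let $\rho=\|\bt^{n-1}\|_\infty$, $\bar\rho=\sum_ip_i\rho_i$ and $\rho^+=\|\bt^n\|_\infty$. Then $|\rho_i-\rho|\le\epsilon_i$ and $\rho^+\le\bar\rho$. Jensen's inequality gives $\E\rho^+\ge\|\bm\psi^{n,\tau}\|_\infty\ge\rho-\epsilon$. Hence
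\begin{equation}\label{eq:ranges}
|\bar\rho-\rho|\le\epsilon,\qquad\E|\rho^+-\bar\rho|\le2\epsilon .
\end{equation}

\emph{The potential.} For $|x|\le t\le R^n$, choose consecutive points $\alpha<\alpha'$ of $g^{-1}\mathbb Z\cap[-1,1]$ with $\alpha t\le x\le\alpha't$. Put $h(x,t)=(x-\alpha t)(\alpha't-x)$. Then $P_g(\bt)=\frac1Z\sum_zh(\theta_z,\|\bt\|_\infty)$. The two factors are nonnegative with sum $t/g$, and $|\alpha|,|\alpha'|\le1$. So both partial derivatives have modulus at most $\delta$ on each piece. Since $h$ is continuous on a convex domain,
\begin{equation}\label{eq:lip}
|h(x,t)-h(x',t')|\le\delta(|x-x'|+|t-t'|).
\end{equation}

\emph{One entry.} Fix $z$. Let $x$, $y_i$, $Y_i$ and $X=\sum_ip_iY_i$ be the $z$-th entries of $\bt^{n-1}$, the local model, its quantization and $\bt^n$. Write $x=\lambda\rho$ with $\lambda\in[\alpha,\alpha']$ for a pair as above, taking $\lambda=0$ if $\rho=0$.

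Let $J_i=[\alpha\rho_i,\alpha'\rho_i]$, and let $\tilde y_i$ be the projection of $y_i$ onto $J_i$. It lies between $y_i$ and $\lambda\rho_i\in J_i$, and both of these are within $\epsilon_i$ of $x$. Therefore
\[
|\tilde y_i-x|\le\epsilon_i,\qquad|\tilde y_i-y_i|\le2\epsilon_i .
\]
If $g\mid s_i$, the endpoints of $J_i$ are knobs of client $i$. Let $\mathcal A$ be the set of participants with $g\mid s_i$ and $y_i\in J_i$. For these clients $Y_i\in J_i$, so
\[
\tilde X=\sum_{i\in\mathcal A}p_iY_i+\sum_{i\notin\mathcal A}p_i\tilde y_i
\]
always lies in $[\alpha\bar\rho,\alpha'\bar\rho]$. Its mean $\sum_ip_i\tilde y_i$ is within $\epsilon$ of $x$. On this interval, $h(\cdot,\bar\rho)$ is a quadratic with leading coefficient $-1$. By \eqref{eq:ranges} and \eqref{eq:lip},
\begin{equation}\label{eq:ident}
\Var\tilde X+\E h(\tilde X,\bar\rho)=h(\E\tilde X,\bar\rho)\le h(x,\rho)+2\delta\epsilon .
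\end{equation}

It remains to compare $X$ with $\tilde X$. If $g\mid s_i$ and $i\notin\mathcal A$, then $\tilde y_i$ is a knob and $\rho_i/s_i\le\delta$. Lemma~\ref{lem:round} gives $\E|Y_i-\tilde y_i|\le2\epsilon_i$ and $\Var Y_i\le2\delta\epsilon_i$. The centered sum $\sum_{g\nmid s_i}p_i(Y_i-y_i)$ has variance at most $v$. Consequently
\[
\Var X\le\Var\tilde X+2\delta\epsilon+v,\qquad\E|X-\tilde X|\le2\epsilon+\sqrt v .
\]
By \eqref{eq:ranges} and \eqref{eq:lip}, $\E h(X,\rho^+)\le\E h(\tilde X,\bar\rho)+\delta(4\epsilon+\sqrt v)$. With \eqref{eq:ident}, this gives
\[
\Var X+\E h(X,\rho^+)\le h(x,\rho)+\delta(8\epsilon+\sqrt v)+v .
\]
Averaging over $z$ proves the theorem.

\section{Proof of the Lower Bound in Theorem \ref{thm:all}}\label{app:all}
Take $R=1$ and use the notation of Lemma~\ref{lem:instance}. Put $d_j(x)=\dist(x,S_j^{-1}\mathbb Z)$ and
\[
\beta_j=S_j^{-1}+\epsilon,\qquad\chi_j(u)=\min\big\{u,\sqrt{\beta_ju/C}\big\},\qquad M_0(x)=\max_j\chi_j(d_j(x)+\epsilon).
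\]
The function $M_0$ is positive, $1$-periodic and $1$-Lipschitz.

\emph{Step 1: $M=M_0/(16\kappa^2)$ satisfies \eqref{eq:adm}.} Fix $j$ and write $\delta=1/S_j$, $d=d_j(x)$ and $u=d+\epsilon$. For a client with resolution $S_j$, the variable $Y_i-x$ is centered and bounded by $\beta_j$. Let $\nu$ be its variance, and let $b$ be a knob nearest to $x$. By Lemma~\ref{lem:round},
\[
\nu+d^2=\E(Y_i-b)^2\ge\delta\,\E|Y_i-b|=\delta\max\{d,\epsilon\}.
\]
As $d\le\delta/2$, this gives $\nu\ge\delta u/4$. Also $\nu\ge\epsilon^2$. Using the first bound if $\epsilon\le\delta$ and the second otherwise, we get $\nu\ge\beta_ju/8$.

Condition on the decision, and let $\Sigma$ be the sum of $Y_i-x$ over the $n_j\le C$ participants using $S_j$. Then $\E\Sigma^2=n_j\nu$ and $\E\Sigma^4\le n_j\nu\beta_j^2+3n_j^2\nu^2$. H\"older's inequality $(\E\Sigma^2)^3\le(\E|\Sigma|)^2\,\E\Sigma^4$ yields
\[
\E|\Sigma|\ge\frac{n_j\nu}{\sqrt{\beta_j^2+3C\nu}}\ge\frac{n_j}2\min\Big\{\frac\nu{\beta_j},\sqrt{\frac\nu C}\Big\}\ge\frac{n_j}{16}\chi_j(u).
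\]
Consider the mean modulus of a combination of independent centered variables. It is convex in each coefficient and minimal when that coefficient is zero, so it is nondecreasing in each nonnegative coefficient. Thus $\E|X(x)-x|\ge\E|\Sigma|/(\kappa C)$. Averaging over the decision, with $\E n_j\ge C/\kappa$, proves the claim.

\emph{Step 2: reduction to a sum over knobs.} Let $I_0=\int_0^1M_0^{-2}$. Since $\beta_j\ge d_j+\epsilon$,
\begin{equation}\label{eq:crude}
M_0(x)\ge\frac{\epsilon+\max_jd_j(x)}{\sqrt C},\qquad\text{and hence}\qquad\frac L{\gamma I_0}\ge\frac{\gamma LH^2}{4C}.
\end{equation}
For a second bound, let $\chi(u)=\min\{u,\sqrt{u/(CS_1)}\}\le\chi_1(u)$. For $y\in S_1^{-1}\mathbb Z$, put $a_y=\max_jd_j(y)/\sqrt C$ and $\lambda_y=\epsilon+a_y$. If $t=|x-y|\le1/(2S_1)$, then $M_0(x)\ge\chi(t+\epsilon)$, and $M_0(x)\ge a_y-t$ by \eqref{eq:crude}. Moreover,
\[
\max\{t+\epsilon,\ a_y-t\}\ge\tfrac23(t+\epsilon)+\tfrac13(a_y-t)\ge\tfrac13(t+\lambda_y).
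\]
The function $\chi$ is increasing and concave with $0\le\chi(u)\le u$, so $M_0(x)\ge\frac13\chi(t+\lambda_y)$. Also $\chi(u)^{-2}\le u^{-2}+CS_1/u$. The cell around $y$ therefore contributes to $I_0$ at most
\[
18\Big[\frac1{\lambda_y}+CS_1\ln\Big(1+\frac1{2S_1\lambda_y}\Big)\Big]\le\frac{27}{\lambda_y}+18CS_1\ln C,
\]
where we used $\ln(1+a)\le\ln C+a/C$.

\emph{Step 3: the chain of divisors.} Let $\mathbb G_j=g_j^{-1}\mathbb Z/\mathbb Z$. The $S_1$ cells are indexed by $\mathbb G_1\supseteq\dots\supseteq\mathbb G_k$, and $\sum_{y\in\mathbb G_k}1/\lambda_y\le g_k/\epsilon$.

For $j<k$, multiplication by $S_{j+1}$ on $\mathbb G_j$ has kernel $\mathbb G_{j+1}$. Its image is the cyclic subgroup of order $e=g_j/g_{j+1}$. Hence
\[
\sum_{y\in\mathbb G_j\setminus\mathbb G_{j+1}}\frac1{d_{j+1}(y)}=S_{j+1}g_{j+1}\sum_{t=1}^{e-1}\frac e{\min\{t,e-t\}}\le2\ell\,S_{j+1}g_j .
\]
The sum of $1/\lambda_y$ over the same set is thus at most
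\[
\min\Big\{\frac{g_j}\epsilon,\ 2\ell\sqrt C\,S_{j+1}g_j\Big\}\le\frac{4\ell g_j}{\epsilon+1/(\sqrt C\,S_{j+1})}.
\]
Summing over the cells and substituting $\epsilon=\gamma H/2$ gives
\[
\frac{\gamma I_0}L\lesssim\sum_{j=0}^{k-1}\frac\ell{T_j}+\frac1{T_k}.
\]
With \eqref{eq:crude} and $k\le\kappa$, this shows $L/(\gamma I_0)\gtrsim_\kappa\Phi(\ell)$. Lemma~\ref{lem:instance} completes the proof.

\section{Proof of the Lower Bounds in Theorem \ref{thm:limit}}\label{app:limit}
In case (b), split the clients into two groups with weights $w_+,w_-\in[1/3,2/3]$. This is possible because $\max_iw_i\le2/3$. Put $\zeta_i=1/(3w_+)$ on the first group and $\zeta_i=-1/(3w_-)$ on the second. Then $\sum_iw_i\zeta_i=0$ and $1/2\le|\zeta_i|\le1$.

\emph{Step 1: fluctuation in one round.} Let $x\in[3/16,7/16]$, $X=\sum_iw_iY_i$ and $m=\E|X-x|$. In case (a), $Y_i$ is as in Lemma~\ref{lem:instance}. In case (b), $Y_i$ is the rounding of $x$ to $(1-\epsilon\zeta_i)s_i^{-1}\mathbb Z$.

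Let $b$ be a point of $g^{-1}\mathbb Z$ nearest to $x$, and let $d=|x-b|$. Put $b_i=b$ in (a) and $b_i=(1-\epsilon\zeta_i)b$ in (b). In both cases $b_i$ is a knob of client $i$, and $\sum_iw_ib_i=b$. Let $d_0=1/(16U\max_is_i)$ and $\epsilon\le d_0$.

Suppose that $d\le d_0$. Then $b\in[1/8,1/2]$, and Lemma~\ref{lem:round} gives
\[
\epsilon/16-d\le\E|Y_i-b_i|\le d+\epsilon .
\]
The spacing of client $i$ is at least $1/(2s_i)$, so $\Pr(Y_i\ne b_i)\le1/(4U)$. Hence $X=b$ with probability at least $3/4$, and $m\ge3d/4$. The disjoint events on which exactly one $Y_i$ differs from $b_i$ give
\[
m+d\ge\E|X-b|\ge\frac34\sum_iw_i\E|Y_i-b_i|\ge\frac34\Big(\frac\epsilon{16}-d\Big).
\]
These two inequalities imply $m\ge(d+\epsilon)/73$.

Suppose that $d\ge d_0$. By Jensen's inequality,
\[
m\ge\max_iw_i\E|Y_i-x|\ge\max_iw_i\dist(x,s_i^{-1}\mathbb Z)-\epsilon .
\]
The last maximum is continuous and periodic in $x$, and vanishes only on $g^{-1}\mathbb Z$. On $\{d\ge d_0\}$ it is therefore at least some $2\mu>0$ that does not depend on $\epsilon$.

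For small $\epsilon$ we conclude that $m\ge M(x):=\min\{(d+\epsilon)/73,\mu\}$, and
\begin{equation}\label{eq:Ilimit}
I=\int_0^1M^{-2}\le\mu^{-2}+2\cdot73^2\,g/\epsilon .
\end{equation}
With $\epsilon=\gamma H/2\to0$, Lemma~\ref{lem:instance} proves (a).

\emph{Step 2: the instance for (b).} Rescale so that $R=2$, and hence $G\le2L$. Let $\mathsf D(\bt)$ be the Euclidean distance from $(\theta_2,\dots,\theta_Z)$ to $[-1/2,1/2]^{Z-1}$. Let $\varphi(0)=0$ and $\varphi'(t)=\min\{t,1/8\}$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ below $1/8$ and $0$ above $1/4$.

For an absolute constant $a\in(0,1/4]$ chosen below, put $\epsilon=\eta aG$ and $r=\min\{G/(32L\sqrt Z),(\eta LI)^{-1/2}\}$. Choose $x^\star$, $f$ and $\bt^0$ as in Lemma~\ref{lem:instance} with this $r$, so that \eqref{eq:window} holds. Define
\[
F_i(\bt)=\sum_{z\ge2}f(\theta_z)+aG\big[\varphi(\mathsf D)+\zeta_i\,\omega(\mathsf D)\sin(\theta_1-1)\big].
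\]
Where $\mathsf D>0$, the unit vector $\nabla\mathsf D$ has local Lipschitz constant at most $2/\mathsf D$. Hence the gradient of the bracket is bounded and Lipschitz, with absolute constants. For small enough $a$, each $F_i$ is $L$-smooth and $\|\nabla F_i\|\le G$. Also $F=\sum_{z\ge2}f(\theta_z)+aG\varphi(\mathsf D)\ge0$.

For $z\ge2$, both terms of $\partial_zF$ have the sign of $\theta_z-x^\star$ or vanish. This gives
\begin{equation}\label{eq:push}
|\partial_zF|\ge Lr/2\ \text{ if }\theta_z\notin W,\qquad\|\nabla F\|\ge aG/8\ \text{ if }\mathsf D>1/8 .
\end{equation}
Moreover $|\partial_zF|\le L|\theta_z-x^\star|$.

We show by induction that $\theta_1^n=1=\|\bt^n\|_\infty$. When $\theta_1=1$, we have $\partial_zF_i=\partial_zF$ for $z\ge2$, so every client moves these entries towards $x^\star$ without crossing it. The first entry of client $i$ becomes $1-\epsilon\zeta_i\omega(\mathsf D)$. It has the largest modulus, because $\omega(\mathsf D)>0$ forces $|\theta_z|<3/4$ for all $z\ge2$. It is therefore rounded exactly, and these entries average to $1$. This completes the induction and shows $R^n\le1+\epsilon\le2$.

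Fix $z\ge2$ and let $A_n=\{\theta_z^{n-1}\in W,\ \mathsf D(\bt^{n-1})\le1/8\}$. On $A_n$, the entry $\theta_z^n$ has the law considered in Step 1, with $x=\theta_z^{n-1}-\eta\,\partial_zF(\bt^{n-1})\in W$. Lemma~\ref{lem:escape}, \eqref{eq:window} and \eqref{eq:push} give, as in \eqref{eq:B},
\[
1\le\frac{221}{Lr}\Big(B_z+\frac2{\eta N}\Big)+\frac1N\sum_{n=1}^N\Pr\big(\mathsf D(\bt^{n-1})>1/8\big).
\]
If the last average is at least $1/2$, the average squared gradient norm is at least $a^2G^2/128$ by \eqref{eq:push}. Otherwise $B_z\ge Lr/442-2/(\eta N)$ for every $z\ge2$. Letting $N\to\infty$ gives
\[
\cE\gtrsim\min\{G^2,ZL^2r^2\}\gtrsim\min\{G^2,ZL/(\eta I)\}.
\]
Letting $\eta\to0$ and using \eqref{eq:Ilimit} proves (b).

\end{document}
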